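# Minimax and adaptive $L^r$ rates in the Spektor–Lord–Willis problem with arbitrarily small and unbounded radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unfolding of a sphere size distribution from linear sections, viewed as a Poisson inverse problem. The intensity of the radii lies in a Besov ball $B_{\sigma pq}$, $1\le p,q\le\infty$, and has either bounded support or a tail $O(x^{-m})$ with $m>2$. No extra smoothness or decay is assumed at the origin. For every $L^r$ loss, $1\le r\le\infty$, and every $\sigma>(1/p-1/r)_+$, we find the order of the minimax risk, including logarithmic factors. There are three zones, governed by small, medium and large spheres. A single shrinkage estimator, which uses only an upper bound for $\sigma$, attains these rates for all the losses at once, except in the small-sphere zone and on part of its boundary. There it loses a logarithmic factor, which we show to be unavoidable for adaptive estimators.

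*AMS subject classifications:* 62G05, 45Q05

*Keywords:* Spektor–Lord–Willis problem; Poisson inverse problem; Minimax risk; Adaptive estimator; Besov space

## 1. Introduction

Spheres with independent random radii are centered at the points of a homogeneous Poisson process in $\mathbb R^3$. Let $f(x)dx$ be the expected number of spheres per unit volume with radius in $dx$. The medium is probed along a line, and the half-lengths of the chords cut from the spheres are recorded. They form a Poisson process $G^n$ on $(0,\infty)$ with intensity $ng$, where $n$ is the size of the experiment and

$$g(u)=2uF(u),\qquad F(u)=\int_u^\infty f(x)dx \tag{1}$$

(cf. [21]). Recovering $f$ from $G^n$ is the Spektor–Lord–Willis (SLW) problem. It arises in the analysis of air voids in concrete and of grains in metals; see [5] for references.

Sieved estimators for this problem were studied in [21], and rate minimax spectral estimators in [11,22]. A kernel estimator that is minimax over restricted Sobolev classes, with adaptive bandwidth selection and confidence bands, is given in [6]. Besov balls were first treated in [4], for radii above a detection limit. Ćmiel [5] removed that limit and obtained the squared $L^2$ risk $n^{-2\sigma/(2\sigma+3)}$ for $\sigma>3/(2p)$ and radii in $[0,1]$. He assumed instead that near zero $f$ has the higher smoothness $4\sigma/3$ and is $O(x^{(4\sigma/3-1/2)_+})$, and suggested that the factor $4/3$ cannot be lowered. To our knowledge, the published minimax rates for the SLW intensity all concern quadratic loss and bounded radii.

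The closest general result is due to Pensky [16], who considered Gaussian inverse problems on $[0,1]$ with a singular point (see also [2]). She found the $L^2$ rates up to logarithmic factors for $\sigma>\max(1/p,1/2)$. For quadratic loss and bounded radii, our powers of $n$ agree with hers. The effect of unbounded support on the rates is known in direct density estimation [12,14].

In this paper we drop both conditions at the origin, allow unbounded radii with polynomial tails, and treat all $L^r$ losses. Theorem 1 gives the order of the minimax risk whenever uniformly consistent estimation is possible on our classes. Theorem 2 gives the order of the price of adaptation. Theorem 3 determines how much smoothness at the origin the rate of [5] requires. It shows that the factor $4/3$ can be lowered, and that on the class of [5] adaptation costs nothing.

We write $\|\cdot\|_r$ for the norm of $L^r(0,\infty)$. The constants in $\lesssim$ and $\asymp$ may depend on the class and the loss, but not on $n$, $f$ or the summation indices. Throughout, $n$ is large.

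## 2. A reproducing formula

We use a wavelet–vaguelette decomposition in the spirit of [10]. The wavelets are piecewise polynomials, as in [1], and their duals are smooth and vanish near the origin.

Fix an integer $R\ge1$. Choose $\chi_0,\dots,\chi_{R-1}\in C_c^\infty(1/2,1)$ with $\int\chi_k(x)x^{k'}dx=\delta_{kk'}$ for $0\le k,k'<R$, and put $Pu(x)=\sum_k(\int u\chi_k)x^k$ on $(0,1]$. For a dyadic interval $I=(x_I,x_I+h]\subset(0,\infty)$, let $P_I$ be the affine transport of $P$ to $I$, extended by zero. Let $D_I=P_{I'}+P_{I''}-P_I$, where $I',I''$ are the halves of $I$.

Let $\psi^1,\dots,\psi^{2R}$ be the functions $x^k\mathbb 1_{(0,1/2]}$ and $x^k\mathbb 1_{(1/2,1]}$, $0\le k<R$. Then

$$D_If=\sum_{\nu=1}^{2R}\theta_I^\nu\psi_I^\nu,\qquad \psi^\nu_I(x)=\psi^\nu\Big(\frac{x-x_I}h\Big),\qquad\theta_I^\nu=\frac1h\int f(x)\tilde\psi^\nu\Big(\frac{x-x_I}h\Big)dx,$$

for fixed $\tilde\psi^\nu\in C_c^\infty(1/4,1)$. Since $D_I$ annihilates polynomials of degree less than $R$, each $\tilde\psi^\nu$ is orthogonal to them.

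Let $f\in L^1$ and let $x$ be a Lebesgue point of $f$. Then $P_If(x)\to f(x)$ as $I\ni x$ shrinks, and $P_If(x)\to0$ as $I$ grows. Telescoping and integration by parts give

$$f=\sum_I\sum_\nu\theta_I^\nu\psi_I^\nu\ \text{ a.e.},\qquad\theta_I^\nu=\int\gamma_I^\nu g,\qquad\gamma_I^\nu(u)=\frac{(\tilde\psi^\nu)'((u-x_I)/h)}{2uh^2}. \tag{2}$$

Thus $y_I^\nu=n^{-1}\int\gamma_I^\nu dG^n$ is unbiased for $\theta_I^\nu$.

We group the dyadic intervals into blocks $(l,i)$, $l\in\mathbb Z$, $i\ge0$. For each block we write

$$X=2^l,\qquad h=2^{l-i},\qquad N=\max(1,2^{i-1}).$$

Block $(l,0)$ consists of the single interval $(0,X]$. For $i\ge1$, block $(l,i)$ consists of the $N$ dyadic intervals of length $h$ in the *shell* $(X/2,X]$. Every dyadic interval belongs to exactly one block. For fixed $\nu$, the functions $\gamma_I^\nu$ of a block have disjoint supports in $(X/4,X)$, so the $y_I^\nu$ are independent. Moreover,

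$$|\gamma_I^\nu|\le C_0/(Xh^2),\qquad C_0=2\max_\nu\|(\tilde\psi^\nu)'\|_\infty.$$

The $2R$ values of $\nu$ are treated separately, and we usually omit this index. The vectors of coefficients in a block are denoted by $\theta_{li},y_{li}\in\mathbb R^N$.

## 3. Minimax risk

Let $0<\sigma<R$ and $1\le p,q\le\infty$, and let $\omega_R$ be the modulus of smoothness of order $R$. The ball $B_{\sigma pq}(M)$ consists of the functions $u$ on $\mathbb R$ with

$$\|u\|_{L^p(\mathbb R)}+\big\|\big(2^{j\sigma}\omega_R(u,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q}\le M.$$

For sufficiently regular wavelets, this norm is equivalent to the sequence norm used in [5].

For $2<m<\infty$, let $\mathcal F=\mathcal F^m_{\sigma pq}(M)$ be the set of $f\ge0$ on $(0,\infty)$ that are restrictions of elements of $B_{\sigma pq}(M)$ and satisfy

$$F(x)\le M(1+x)^{-m},\qquad x\ge0.$$

For $m=\infty$, this last condition is replaced by $F(0)\le M$ and $F(1)=0$. The assumption $m>2$ makes the expected number of chords finite.

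For $1\le r\le\infty$ put

$$s=\sigma-\frac1p+\frac1r,\quad\kappa=\frac{2\sigma+3}r-\sigma-\frac3p,\quad a=\frac3{2\sigma+3},\quad\Delta=(m+1)(\sigma+3)-\frac3p,$$

$$\beta=\frac s{2\sigma+4-2/p},\qquad\rho=\frac\sigma{2\sigma+3},\qquad\zeta=\frac{\sigma(m+1-1/r)}\Delta,$$

where $\Delta$ and $\zeta$ are used only for $m<\infty$. Note that $a=1-2\rho$. The difference $\beta-\rho$ has the sign of $\kappa$, and $\zeta-\rho$ has the sign of $m\sigma-\kappa$. Define

$$\varphi_n=\begin{cases}
n^{-\beta},&\kappa<0,\\
(\log n/n)^{\rho},&\kappa=0,\ p=2,\\
n^{-\rho}(\log n)^{(1/r-a/q)_+},&\kappa=0,\ p\ne2,\quad\text{or}\quad\kappa=m\sigma,\\
n^{-\rho},&0<\kappa<m\sigma,\\
n^{-\zeta},&\kappa>m\sigma.
\end{cases}$$

The estimator depends on one integer $J\ge0$. For block $(l,i)$ set

$$\ell=(-l-J)_+,\qquad\tau=50(1+i+\ell),\qquad Y=G^n((X/8,X/4]),\qquad\hat\lambda=86\cdot2^{-i}(Y+\tau),$$

$$T_k=2\log\frac{2eN}k+\frac\tau k,\qquad t_k=\frac{C_0}{nXh^2}\Big(\sqrt{2\hat\lambda T_k}+T_k\Big),\qquad k=1,\dots,N.$$

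Write $x_1^*\ge\dots\ge x_N^*$ for the ordered absolute values of the coordinates of $x\in\mathbb R^N$. We define

$$\hat\theta_{li}=\arg\min_{x\in\mathbb R^N}\Big\{\tfrac12\|y_{li}-x\|_{\ell_2}^2+\sum_kt_kx_k^*\Big\},\qquad\hat f_{n,J}=\sum_I\sum_\nu\hat\theta_I^\nu\psi_I^\nu. \tag{3}$$

The shrinkage rule is the SLOPE rule of [3,20]. Rank-dependent penalties were used for inverse problems in [13], thresholds growing from a reference level in [7], and data-driven Poisson thresholds in [19]. Since $F$ is monotone, the count $Y$ to the left of a block controls the variance in the whole block.

**Theorem 1.** *Let $1\le p,q,r\le\infty$, $0<\sigma<R$, $2<m\le\infty$ and $M>0$. If $s>0$, there are positive constants $D_1,D_2$ such that*

$$\inf_{\tilde f_n}\sup_{f\in\mathcal F}\mathbf E_f\|\tilde f_n-f\|_r^2\ge D_1\varphi_n^2,$$

*where the infimum is over all estimators, and*

$$\sup_{f\in\mathcal F}\mathbf E_f\|\hat f_{n,J_n}-f\|_r^2\le D_2\varphi_n^2,\qquad J_n=\Big\lfloor\frac{\log_2n}{2\sigma+4-2/p}\Big\rfloor.$$

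*If $s\le0$, the minimax risk does not tend to zero.*

In the setting of [5], that is $r=2$ and $m=\infty$, the minimax risk over the whole ball is therefore of order

$$n^{-\frac{2\sigma}{2\sigma+3}}\ \ (p>2),\qquad\Big(\frac{\log n}n\Big)^{\frac{2\sigma}{2\sigma+3}}\ \ (p=2),\qquad n^{-\frac{2s}{2s+3}}\ \ (p<2).$$

The usual sparse zone does not occur, and the rate for $r=\infty$ contains no logarithm.

The proof uses the scales $X_n=n^{-1/(2\sigma+4-2/p)}$ and $\bar X_n=n^{\sigma/\Delta}$. It also uses the following quantities attached to a block, where $v=\min(1,X^{-m})$:

$$U=X^{1/r-1/p}h^\sigma,\qquad W=X^{1/r}\Big(\frac v{nXh^3}\Big)^{1/2},\qquad Q=\frac UW=\Big(\frac nv\Big)^{1/2}X^{1/2-1/p}h^{\sigma+3/2}.$$

Here $U$ measures the bias and $W$ the noise. The product

$$A_l=WQ^a=(v/n)^\rho X^{\kappa/(2\sigma+3)} \tag{4}$$

does not depend on $h$. For $X\ge1$ and $m<\infty$,

$$A_l=n^{-\zeta}(X/\bar X_n)^{\frac{\kappa-m\sigma}{2\sigma+3}}=X^{1/r-m-1}(X/\bar X_n)^{\frac\Delta{2\sigma+3}}. \tag{5}$$

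### 3.1. Proof of the lower bound

If $m=\infty$, let $f_0\ge0$ be a nonzero element of $C_c^\infty(3/4,1)$. If $m<\infty$, let $f_0\ge0$ be smooth, zero for $x\le3/4$, and a positive multiple of $x^{-m-1}$ for $x\ge1$. Scale it so that $f_0\in\mathcal F^m_{\sigma pq}(M/2)$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$.

Take a finite set $\mathcal L$ of shells, with $X\le1$ if $m=\infty$, and a number $b\in(0,1]$. For $l\in\mathcal L$ take a dyadic length $h_l\le\min(1,X/4)$ for which $bQ\asymp1$. With a small constant $c>0$, put $\alpha_l=c\,b\,h_l^\sigma X^{-1/p}$. By (4),

$$\alpha_lX^{1/r}\asymp c\,b^aA_l. \tag{6}$$

For $z_I\in\{0,1\}$ define

$$f_z(x)=f_0(x)+\sum_{l\in\mathcal L}\sum_I\alpha_l\,\phi\Big(\frac{2(x-x_I)}{h_l}-z_I\Big),$$

where $I$ runs over the dyadic intervals of length $h_l$ in $(X/2,3X/4]$. Changing $z_I$ moves a bump from one half of $I$ to the other.

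*Membership in $\mathcal F$.* Clearly $f_z\ge0$. For $X\le1$ we have $\alpha_lX\le cX^{\sigma+1-1/p}$, which is summable over $l\le0$. For $1<X\le\bar X_n$, (5) and (6) give $\alpha_lX\lesssim cX^{-m}$. Hence the tail condition holds for small $c$, provided that all shells with $X>1$ satisfy $X\le\bar X_n$.

Let $u_j$ be the sum of the bumps with $h_l=2^{-j}$, and let $k_j$ be the number of such $l$. With the convention $0^0=0$,

$$\|u_j\|_p+2^{-jR}\|u_j^{(R)}\|_p\lesssim cb\,2^{-j\sigma}k_j^{1/p}.$$

Consequently $\omega_R(u_j,2^{-j'})_p\lesssim cb\,2^{-j\sigma}k_j^{1/p}\min(1,2^{(j-j')R})$. By Young's convolution inequality, the Besov norm of $f_z-f_0$ is $\lesssim cb\|(k_j^{1/p})\|_{\ell_q}$. So $f_z\in\mathcal F$ for small $c$ if

$$b\,\|(k_j^{1/p})\|_{\ell_q}\lesssim1. \tag{7}$$

*The risk.* Let $z,z'$ differ only at $I$. Then $F_z-F_{z'}$ vanishes outside $I$ and is at most $\alpha_lh_l$ in absolute value, while $F_{z'}\ge F_0\gtrsim v$ on $I$. The Kullback–Leibler divergence between the two Poisson laws is therefore at most

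$$n\int\frac{(g_z-g_{z'})^2}{g_{z'}}\lesssim\frac{nXh_l^3\alpha_l^2}v=c^2b^2Q^2.$$

For small $c$ this does not exceed $1/2$.

We now apply Assouad's argument. Let $r<\infty$. Given an estimator, choose $\tilde z_I$ to minimize $\|\tilde f_n-f_z\|_{L^r(I)}$. Then

$$\|\tilde f_n-f_z\|_r^r\gtrsim Z:=\sum_I\alpha_l^rh_l\mathbb 1\{\tilde z_I\ne z_I\}.$$

Under the uniform prior on $z$, Pinsker's inequality shows that each of these events has probability at least $1/4$. So $0\le Z\le\bar Z:=\sum_I\alpha_l^rh_l$ and $\mathbf EZ\ge\bar Z/4$, which imply $\mathbf EZ^{2/r}\gtrsim\bar Z^{2/r}$. By (6), the square root of the minimax risk is

$$\gtrsim b^a\,\|(A_l)_{l\in\mathcal L}\|_{\ell_r}. \tag{8}$$

If there is only one interval $I$, the same argument applies to $r=\infty$.

*Choice of the shells.* For a single shell and $b=1$, condition (7) holds. There are three useful choices.

- $X\asymp X_n$ and $h_l=X/4$ give $n^{-\beta}$. There is only one interval, so this covers $r=\infty$. It also covers $s\le0$, since then $\beta\le0$.
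- $X=1$ gives $n^{-\rho}$ for every $r<\infty$.
- The largest dyadic $X\le\bar X_n$ gives $n^{-\zeta}$ for $m<\infty$ and $r<\infty$.

If $\kappa=0$, take all shells with $X_n^{1/2}\le X\le1$. If $\kappa=m\sigma$, take all shells with $1\le X\le\bar X_n$. In both cases $L=|\mathcal L|\asymp\log n$ and $A_l=n^{-\rho}$ on $\mathcal L$.

Suppose that $p\ne2$ or $\kappa=m\sigma$. For fixed $h$, $Q$ is then proportional to a nonzero power of $X$ on $\mathcal L$, so the $k_j$ are bounded. Thus $b=L^{-1/q}$ satisfies (7), and (8) equals $n^{-\rho}L^{1/r-a/q}$.

If $\kappa=0$ and $p=2$, then $r=2$ and we can take all $h_l$ equal. Now $b=L^{-1/2}$ satisfies (7), and (8) equals $(L/n)^\rho$.

It remains to check that $h_l\le\min(1,X/4)$ in all choices after the first. The relation $bQ\asymp1$ gives

$$(h_l/X)^{\sigma+3/2}\asymp b^{-1}(X_n/X)^{\sigma+2-1/p}\quad(X\le1),\qquad h_l^{\sigma+3/2}\lesssim b^{-1}n^{-1/2}\quad(X\ge1).$$

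Both expressions tend to zero uniformly on the shells used. This proves the lower bound. □

### 3.2. Estimates for one block

For $m=\infty$ we have $\mathcal F\subset\mathcal F^{m'}_{\sigma pq}(2^{m'}M)$ for all finite $m'>2$, and we may choose $m'\sigma>\kappa$ without changing $\varphi_n$. We therefore assume $m<\infty$ in the upper bounds. Put

$$b_{li}=h^{1/p-\sigma}\|\theta_{li}\|_{\ell_p},\qquad b(h)=h^{1/p-\sigma}\|(\theta_I)_{|I|=h}\|_{\ell_p}.$$

Thus $b(h)$ is the $\ell_p$ norm of the $b_{li}$ with $2^{l-i}=h$.

**Lemma 1.** *For $f\in\mathcal F$ we have $\|(b(2^j))_{j\in\mathbb Z}\|_{\ell_q}\lesssim1$ and $\|\theta_{li}\|_{\ell_1}\lesssim v/h$.*

**Proof.** Let $u\in B_{\sigma pq}(M)$ extend $f$. By the equivalence of the modulus of smoothness and the $K$-functional [8, Chapter 6, Theorem 2.4], we can write $u=u_1+u_2$ with

$$\|u_1\|_{L^p(\mathbb R)}+h^R\|u_2^{(R)}\|_{L^p(\mathbb R)}\lesssim\omega_R(u,h)_p.$$

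Hölder's inequality, Taylor's formula and the vanishing moments of $\tilde\psi$ give

$$h^{1/p}|\theta_I|\lesssim\|u_1\|_{L^p(I)}+h^R\|u_2^{(R)}\|_{L^p(I)}.$$

Hence $b(h)\lesssim h^{-\sigma}\omega_R(u,h)_p$. For $h>1$ this is $\lesssim h^{-\sigma}$, and the first claim follows. Since $f\ge0$, we also have $\|\theta_{li}\|_{\ell_1}\lesssim F(X/4)/h\lesssim v/h$. □

The next lemma is an analogue for SLOPE of the shrinkage property of soft thresholding [9]. Its first part also follows from [20, Fact 3.3].

**Lemma 2.** *Let $t_1\ge\dots\ge t_N>0$, and let $\hat\theta$ be obtained from $y\in\mathbb R^N$ as in (3). For every $1\le u\le\infty$ we have $\|y-\hat\theta\|_{\ell_u}\le\|t\|_{\ell_u}$. If $(y-\theta)_k^*\le t_k$ for all $k$, then*

$$\|\hat\theta-\theta\|_{\ell_u}\le2\min(\|\theta\|_{\ell_u},\|t\|_{\ell_u}).$$

**Proof.** The penalty $\Pi(x)=\sum t_kx_k^*$ is a norm, and $w=y-\hat\theta$ is a subgradient of $\Pi$ at $\hat\theta$. With $u'$ conjugate to $u$, we get $w\cdot x\le\Pi(x)\le\|t\|_{\ell_u}\|x\|_{\ell_{u'}}$ for all $x$. This proves the first claim. Under the hypothesis on $y-\theta$, it also gives the bound $2\|t\|_{\ell_u}$.

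Let $1<u<\infty$ and $x_k=\operatorname{sgn}(\hat\theta_k)|\hat\theta_k|^{u-1}$. For small $\epsilon>0$, the vectors $\hat\theta$, $x$ and $\hat\theta-\epsilon x$ have the same signs and the same ordering of absolute values. Thus $\Pi(\hat\theta-\epsilon x)=\Pi(\hat\theta)-\epsilon\Pi(x)$, and the subgradient inequality yields $w\cdot x\ge\Pi(x)$.

The rearrangement inequality gives $(y-\theta)\cdot x\le\Pi(x)$. Subtracting, we obtain $(\hat\theta-\theta)\cdot x\le0$. By Hölder's inequality, $\|\hat\theta\|_{\ell_u}\le\|\theta\|_{\ell_u}$. The cases $u=1,\infty$ follow by taking limits. □

Taking $\theta=0$ in Lemma 2 shows that $\hat\theta_{li}=0$ unless the support of some $\gamma_I$ in the block contains at least two observations. Hence the sum in (3) is almost surely finite.

Write $e=\hat\theta_{li}-\theta_{li}$, and let $|e|_u=N^{-1/u}\|e\|_{\ell_u}$. These normalized norms increase with $u$.

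**Lemma 3.** *Let $f\in\mathcal F$ and $2^J\le\sqrt n$. There are events $\Omega_{li}$ on which, for each fixed $K\in[4,\infty]$,*

$$|e|_1\lesssim v/X,\qquad X^{1/r}|e|_p\lesssim b_{li}U,\qquad X^{1/r}|e|_K\lesssim W(1+\sqrt\tau\,2^{-i/K}). \tag{9}$$

*Moreover,*

$$\sum_{l,i}\Big(\mathbf E_f\,X^{2/r}|e|_r^2\,\mathbb 1_{\Omega_{li}^c}\Big)^{1/2}\lesssim n^{-1/2}2^{J(2-1/r)}. \tag{10}$$

**Proof.** Let $\Lambda=\mathbf EY$. By the monotonicity of $F$,

$$\tfrac3{64}nX^2F(X/4)\le\Lambda\lesssim nX^2v.$$

The expected number of points in the support of $\gamma_I$ is at most $2nXhF(X/4)\le\lambda:=43\cdot2^{-i}\Lambda$.

Put $\xi=y_{li}-\theta_{li}$ and $\pi(T)=C_0(nXh^2)^{-1}(\sqrt{2\lambda T}+T)$. Bernstein's inequality for Poisson integrals [18, Proposition 7] gives $\mathbf P(|\xi_I|>\pi(T))\le2e^{-T}$. By independence,

$$\mathbf P(\xi_k^*>\pi(T_k))\le\binom Nk(2e^{-T_k})^k\le(2e)^{-k}e^{-\tau}.$$

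Chernoff's bounds give $\mathbf P(\Lambda>2(Y+\tau))\le e^{-\tau/4}$ and $\mathbf P(Y>2\Lambda+\tau)\le2^{-\tau}$. Let $\Omega_{li}$ be the event that none of these deviations occurs. Then $\mathbf P(\Omega_{li}^c)\le3e^{-\tau/4}$.

On $\Omega_{li}$ we have $\lambda\le\hat\lambda\lesssim nXhv+2^{-i}\tau$. So Lemma 2 applies, and with Lemma 1 it gives the first two bounds in (9). Since $2^{-i}\tau\le T_k$, we also have

$$t_k\lesssim w_0\sqrt{T_k}+\frac{T_k}{nXh^2},\qquad w_0=\Big(\frac v{nXh^3}\Big)^{1/2}.$$

For each fixed $u\in[2,\infty]$ we have $|T|_u\lesssim1+\tau N^{-1/u}$. Also $|\theta_{li}|_K\lesssim N^{-1/K}v/h$ by Lemma 1. Lemma 2 now gives

$$|e|_K\lesssim\min\Big\{w_0(1+\sqrt\tau N^{-1/K})+\frac{1+\tau N^{-1/K}}{nXh^2},\ \frac{N^{-1/K}v}h\Big\}.$$

The inequality $\min(x+x',x'')\le x+\sqrt{x'x''}$ yields the third bound in (9).

On every outcome, $|e|_r\le\|\xi\|_{\ell_\infty}+t_1$. We have $\mathbf E\xi_I^4\lesssim(nXh^2)^{-4}(\lambda+\lambda^2)$, $T_1\lesssim\tau$ and $\Lambda\lesssim nX^2$. Therefore

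$$(\mathbf E|e|_r^4)^{1/4}\lesssim2^{3i}\tau\,(nX^3)^{-1}(1+\sqrt n\,X).$$

Since $\tau e^{-\tau/16}\lesssim2^{-4(i+\ell)}$, the Cauchy–Schwarz inequality bounds the $(l,i)$ term of (10) by a multiple of

$$2^{-i-4\ell}\big(n^{-1/2}X^{1/r-2}+n^{-1}X^{1/r-3}\big).$$

This decreases geometrically in $i$ and in $|l+J|$. Summing and using $2^J\le\sqrt n$ gives (10). □

### 3.3. Proof of the upper bound

Let $s>0$. We treat two values of $J$ together. Put $n'=n$ if $J=J_n$, and $n'=n/\log n$ if $J=0$. We shall prove that

$$\sup_{f\in\mathcal F}\big(\mathbf E_f\|\hat f_{n,J}-f\|_r^2\big)^{1/2}\lesssim\varphi_n+(n')^{-\beta}. \tag{11}$$

Since $n^{-\beta}\lesssim\varphi_n$, this will complete the proof of Theorem 1.

The error function of a block has $L^r$ norm $\lesssim X^{1/r}|e|_r$. For both values of $J$, the bound (10) is $\lesssim n^{-\beta}$. By (2) and Minkowski's inequality, it remains to deal with

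$$E_{li}=X^{1/r}|e|_r\mathbb 1_{\Omega_{li}}.$$

We add these quantities by the triangle inequality. For blocks with $i\ge1$ we may instead combine different shells in $\ell_r$, because the shells are disjoint.

For $0\le\eta\le1$, define $u$ by $1/u=(1-\eta)/p+\eta/K$. Then $|e|_r\le N^{(1/u-1/r)_+}|e|_p^{1-\eta}|e|_K^\eta$, so (9) gives

$$E_{li}\lesssim2^{i\left(\frac{1-\eta}p+\frac\eta K-\frac1r\right)_+}(b_{li}U)^{1-\eta}\big(W(1+\sqrt\tau\,2^{-i/K})\big)^\eta. \tag{12}$$

*Step 1. The origin and the zone $\kappa<0$.* Let $d=\log_2(X/X_{n'})$. For both values of $J$ we have $\tau\lesssim(n/n')(1+i+|d|)$. Hence

$$U=(n')^{-\beta}2^{sd-\sigma i},\qquad W\sqrt\tau\lesssim(n')^{-\beta}2^{-(2-1/r)d+3i/2}(1+i+|d|)^{1/2}.$$

With $K=\infty$, inequality (12) becomes

$$E_{li}\lesssim(n')^{-\beta}(1+i+|d|)^{1/2}\,2^{(2\beta-\eta)(s+2-1/r)d}\,2^{i\mu(\eta)}, \tag{13}$$

where

$$\mu(\eta)=\Big(\frac{1-\eta}p-\frac1r\Big)_+-\sigma(1-\eta)+\frac{3\eta}2.$$

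Note that $0<2\beta<1$. Take $\eta$ slightly above $2\beta$ for $d\ge0$, and slightly below it for $d<0$. Then (13) decreases geometrically in $|d|$, so $\sum_lE_{l0}\lesssim(n')^{-\beta}$ in every zone.

A direct computation gives $\mu(2\beta)=\max\{(2\sigma+3)(\beta-\rho),-\beta\}$. If $\kappa<0$, then $\mu$ is negative near $2\beta$, and $\sum_{l,i}E_{li}\lesssim(n')^{-\beta}$. This proves (11) for $\kappa<0$, which includes $r=\infty$.

*Step 2. One shell.* In this step we assume only $\kappa>-\sigma$. Fix a finite $K\ge4$ with $2\sigma/K<\sigma+\min(\kappa,0)$. At $\eta=2\rho$,

$$\frac{1-\eta}p+\frac\eta K=\frac1r-\frac{\kappa+\sigma-2\sigma/K}{2\sigma+3}.$$

We can therefore fix $\delta>0$ with $2\delta<\min(a,2\rho)$ such that

$$\frac{1-\eta}p+\frac\eta K\le\frac1r-\frac{\kappa_+}{2\sigma+3}\qquad\text{for }|\eta-2\rho|\le2\delta. \tag{14}$$

For these $\eta$, the first factor in (12) equals one.

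Call a block with $i\ge1$ *regular* if $\ell\le2^{2i/K}$, and *irregular* otherwise. For a regular block, $\sqrt\tau\,2^{-i/K}\lesssim1$. Put

$$\Phi_\delta(x)=\min(x^{a+\delta},x^{a-\delta}),\qquad H(x)=\min(x,1/x)^\delta.$$

Taking $\eta=2\rho\pm2\delta$ in (12) gives $E_{li}\lesssim W\Phi_{2\delta}(b_{li}Q)$ for regular blocks. Let $E_l$ be the sum of $E_{li}$ over the regular blocks of shell $l$. We claim that

$$E_l\lesssim S_l:=\sup_{i\ge1}W\Phi_\delta(b_{li}Q)=A_l\sup_{i\ge1}b_{li}^aH(b_{li}Q). \tag{15}$$

Indeed, $\Phi_{2\delta}=\min(\Phi_\delta^{c_1},\Phi_\delta^{c_2})$ with $c_1=\frac{a+2\delta}{a+\delta}>1$ and $c_2=\frac{a-2\delta}{a-\delta}\in(0,1)$. Hence

$$E_{li}\lesssim S_l\min\{(S_l/W)^{c_1-1},(W/S_l)^{1-c_2}\}.$$

Within the shell, $W$ is proportional to $2^{3i/2}$, so summation over $i$ proves (15). In particular, $E_l\lesssim A_l$.

*Step 3. Irregular blocks.* From now on $\kappa\ge0$. Irregular blocks occur only for $l<0$. They satisfy $i\lesssim\log|l|$ and $\tau\lesssim|l|$.

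If $\kappa>0$, then (12) with $\eta=2\rho$ bounds their total contribution by a multiple of $\sum_{l<0}|l|^{3/2}A_l\lesssim n^{-\rho}$.

If $\kappa=0$, we use $\sqrt\tau\,2^{-i/K}\ge1$. For $\eta$ near $2\beta=2\rho$, (12) then gives (13) with $\mu(\eta)$ replaced by $(3/2-1/K)\eta-\sigma(1-\eta)$. This equals $-2\rho/K<0$ at $\eta=2\rho$. As in Step 1, the total is $\lesssim(n')^{-\beta}$.

*Step 4. Geometrically summable ranges.* By (4), (5) and (15),

$$\sum_{l\le0}E_l\lesssim n^{-\rho}\ \ (\kappa>0),\qquad\sum_{l>0}E_l\lesssim n^{-\rho}\ \ (\kappa<m\sigma),\qquad\sum_{1<X\le\bar X_n}E_l\lesssim n^{-\zeta}\ \ (\kappa>m\sigma).$$

For $\kappa=0$, taking $\eta=0$ in (12) gives $E_{li}\lesssim X^s2^{-i\min(\sigma,s)}$. So the shells with $X\le X_{n'}$ contribute $\lesssim(n')^{-\beta}$.

Now let $\kappa\ge m\sigma$ and $X>\bar X_n$. Put $\vartheta=\kappa/(2\sigma+3)\in(0,1)$. By (14) and Hölder's inequality,

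$$|e|_r\le|e|_1^\vartheta\big(|e|_p^{1-\eta}|e|_K^\eta\big)^{1-\vartheta},\qquad\eta=2\rho\pm2\delta.$$

Since $\Delta>2\sigma+3$, (9) and (5) give $X^{1/r}|e|_1\lesssim A_l\bar X_n/X$ on $\Omega_{li}$. Also $U^{1-\eta}W^\eta=A_lQ^{\mp2\delta}$. Therefore, for $i\ge1$,

$$E_{li}\lesssim A_l(\bar X_n/X)^\vartheta H(Q)^{2(1-\vartheta)}=n^{-\zeta}(\bar X_n/X)^{m\rho}H(Q)^{2(1-\vartheta)}.$$

Since $Q$ is geometric in $i$, these shells contribute $\lesssim n^{-\zeta}$. This proves (11) unless $\kappa\in\{0,m\sigma\}$.

*Step 5. The critical cases.* The remaining shells form the set $\mathcal L=\{l:X_{n'}<X\le1\}$ if $\kappa=0$, and $\mathcal L=\{l:1<X\le\bar X_n\}$ if $\kappa=m\sigma$. In both cases $L=|\mathcal L|\asymp\log n$ and $A_l=n^{-\rho}$ on $\mathcal L$.

Suppose that $p\ne2$ or $\kappa=m\sigma$. Since $\Phi_\delta$ is increasing, we may replace $b_{li}$ by $b(h)$ in (15). For each $l\in\mathcal L$, choose a length $h(l)$ at which at least half of the resulting supremum is attained. Let $\mathcal H$ be the set of chosen lengths, so that $|\mathcal H|\le L$.

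For fixed $h$, $Q$ is proportional to a nonzero power of $X$ on $\mathcal L$. Hence $\sum_{l\in\mathcal L}H(b(h)Q)^r\lesssim1$. By Lemma 1 and Hölder's inequality,

$$\sum_{l\in\mathcal L}E_l^r\lesssim n^{-\rho r}\sum_{h\in\mathcal H}b(h)^{ar}\lesssim n^{-\rho r}L^{(1-ar/q)_+}\asymp\varphi_n^r.$$

Finally, let $\kappa=0$ and $p=2$, so that $r=2$. Now $Q=n^{1/2}h^{\sigma+3/2}$ does not depend on $l$. The function

$$x\mapsto x^aH(\sqrt x\,Q)^2=\min(x^{a+\delta}Q^{2\delta},x^{a-\delta}Q^{-2\delta})$$

is increasing and concave. At each level $h$, the sum of the $b_{li}^2$ is bounded by a constant $C$. Bound the square of the supremum in (15) by the sum of squares, and apply Jensen's inequality over the $L$ shells at each level. This gives

$$\sum_{l\in\mathcal L}E_l^2\lesssim n^{-2\rho}L^{1-a}\sum_hH\big(\sqrt{C/L}\;Q\big)^2\lesssim(L/n)^{2\rho}.$$

This proves (11), and hence Theorem 1. □

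## 4. Adaptive estimator

The estimator of Theorem 1 depends on $\sigma$ and $p$ only through $J_n$. With $J=0$, it depends on none of $\sigma,p,q,r,m,M$.

**Theorem 2.** *Assume the conditions of Theorem 1, with $s>0$.*

(i) *The estimator $\hat f_{n,0}$ satisfies*

$$\sup_{f\in\mathcal F}\mathbf E_f\|\hat f_{n,0}-f\|_r^2\lesssim\varphi_n^2+(\log n/n)^{2\beta}.$$

(ii) *Let $\mathcal F'=\mathcal F^{m'}_{\sigma'p'q'}(M')$ be any other class of the scale. If an estimator $\tilde f_n$ satisfies $\sup_{f\in\mathcal F'}\mathbf E_f\|\tilde f_n-f\|_r^2=O(n^{-2\beta'})$ for some $\beta'>\beta$, then*

$$\sup_{f\in\mathcal F}\mathbf E_f\|\tilde f_n-f\|_r^2\gtrsim(\log n/n)^{2\beta}.$$

If $\kappa=0$, then $1/r-a/q=\rho+a(1/p-1/q)$. Hence $\hat f_{n,0}$ is rate minimax except in two cases: when $\kappa<0$, and when $\kappa=0$, $p\ne2$ and $q<p$.

In those two cases the power of $n$ in $\varphi_n$ is $-\beta$, and increasing $\sigma$ gives a polynomially faster rate. So (ii) applies to every estimator that is rate minimax on some smoother class, even up to logarithms. In this sense the bound (i) is optimal for all parameter values.

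**Proof of Theorem 2.** Part (i) is (11) with $J=0$. For (ii) we use the two-point method of Lepski [15]; see also [17].

Take a nonzero $f_0\ge0$ in $C_c^\infty(3/4,1)$, small enough to belong to both $\mathcal F'$ and $\mathcal F^m_{\sigma pq}(M/2)$. Choose a dyadic $X\asymp X_{n/\log n}$ and put

$$f_1(x)=f_0(x)+cX^{\sigma-1/p}\phi(x/X).$$

As in Section 3.1, $f_1\in\mathcal F$ for small $c$. Also

$$D:=\|f_1-f_0\|_r\asymp c(\log n/n)^\beta.$$

The difference $F_1-F_0$ vanishes outside $(0,X)$ and is at most $cX^{\sigma+1-1/p}$. On $(0,X)$, the function $F_0$ is a positive constant. Therefore

$$\mathbf E_{f_0}\Big(\frac{d\mathbf P_{f_1}}{d\mathbf P_{f_0}}\Big)^2=\exp\Big(n\int\frac{(g_1-g_0)^2}{g_0}\Big)\le\exp\big(Cc^2nX^{2\sigma+4-2/p}\big)\le n^{C'c^2}.$$

Fix $c$ so small that $C'c^2<2(\beta'-\beta)$, and let $\Omega=\{\|\tilde f_n-f_0\|_r\ge D/2\}$. Markov's inequality gives $\mathbf P_{f_0}(\Omega)\lesssim n^{-2(\beta'-\beta)}$. The Cauchy–Schwarz inequality then gives $\mathbf P_{f_1}(\Omega)\to0$. Outside $\Omega$ we have $\|\tilde f_n-f_1\|_r\ge D/2$, which proves (ii). □

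## 5. Smoothness near the origin

We return to the setting of [5], so $r=2$ and $m=\infty$. Fix $\varepsilon\in(0,1/2)$ and $\sigma\le\sigma_0<R$. Let $\mathcal G$ be the set of $f\in\mathcal F^\infty_{\sigma pq}(M)$ that agree on $(0,\varepsilon]$ with an element of $B_{\sigma_0pq}(M)$. No decay at zero is required. Denote by $\varphi_n^0$, $\beta_0$ and $J_n^0$ the values of $\varphi_n$, $\beta$ and $J_n$ with $\sigma_0$ in place of $\sigma$.

**Theorem 3.** *Let $1\le p,q\le\infty$ and $\sigma>(3/p-3/2)_+$. Then*

$$\inf_{\tilde f_n}\sup_{f\in\mathcal G}\mathbf E_f\|\tilde f_n-f\|_2^2\asymp(n^{-\rho}+\varphi_n^0)^2.$$

*In particular, the minimax risk is of order $n^{-2\sigma/(2\sigma+3)}$ if and only if one of the following holds:*

- *$p>2$;*
- *$p=2$ and $\sigma_0>\sigma$;*
- *$p<2$ and $\sigma_0\ge\sigma+1/p-1/2$.*

*If $\sigma_0\ge\sigma$ also satisfies $\sigma_0>\sigma+1/p-1/2$, then this order is attained by $\hat f_{n,0}$.*

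**Proof of Theorem 3.** The class $\mathcal G$ contains $\mathcal F^\infty_{\sigma_0pq}(M)$. It also contains the family of Section 3.1 with the single shell $X=1$, whose members vanish on $(0,1/2]$. This gives the lower bound.

For the upper bound, take $J=J_n^0$ and $n'=n$, or $J=0$ and $n'=n/\log n$. As in Section 3.2, embed the class in one with a finite $m$ such that $m\sigma>\kappa$. The bound (10) is $\lesssim n^{-\beta_0}$.

The coefficients in blocks with $X\le\varepsilon$ depend only on the restriction of $f$ to $(0,\varepsilon]$. They therefore satisfy Lemma 1 with $\sigma_0$. By Section 3.3, these blocks contribute $\lesssim\varphi_n^0+(n')^{-\beta_0}$.

For $X>\varepsilon$ we use the smoothness $\sigma$. Here $\kappa=3/2-3/p>-\sigma$, so Step 2 applies. The regular blocks contribute $\lesssim\sum_{X>\varepsilon}A_l\lesssim n^{-\rho}$. The number $\ell$ is bounded on this range, so there are only boundedly many irregular blocks. By (9) with $K=\infty$, these and the blocks with $i=0$ contribute $\lesssim n^{-1/2}$.

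The total is $\lesssim n^{-\rho}+\varphi_n^0+(n')^{-\beta_0}$. The remaining assertions follow from the definition of $\varphi_n^0$ and from

$$\beta_0=\frac{s_0}{2s_0+3},\qquad s_0=\sigma_0+\frac12-\frac1p.\qquad\square$$

In [5], $\sigma>3/(2p)$ and $\sigma_0=4\sigma/3$. Then $\sigma>(3/p-3/2)_+$ and $\sigma_0-\sigma>1/(2p)\ge1/p-1/2$. Thus, for $R>4\sigma/3$, Theorem 3 recovers the minimax rate of [5, Theorem 1] without the decay condition and with less smoothness at the origin. It also shows that $\hat f_{n,0}$ attains this rate without the logarithmic factor of [5, Theorem 2].

## References

[1] B.K. Alpert, A class of bases in $L^2$ for the sparse representation of integral operators, SIAM Journal on Mathematical Analysis 24 (1993) 246–262.

[2] A. Antoniadis, M. Pensky, T. Sapatinas, Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity, ESAIM: Probability and Statistics 18 (2014) 1–41.

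[3] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, E.J. Candès, SLOPE—adaptive variable selection via convex optimization, Annals of Applied Statistics 9 (2015) 1103–1140.

[4] B. Ćmiel, Adaptive wavelet shrinkage approach to the Spektor–Lord–Willis problem, Journal of Multivariate Analysis 101 (2010) 1458–1470.

[5] B. Ćmiel, Poisson intensity estimation for the Spektor–Lord–Willis problem using a wavelet shrinkage approach, Journal of Multivariate Analysis 112 (2012) 194–206.

[6] B. Ćmiel, Z. Szkutnik, J. Wojdyła, Asymptotic confidence bands in the Spektor–Lord–Willis problem via kernel estimation of intensity derivative, Electronic Journal of Statistics 12 (2018) 194–223.

[7] B. Delyon, A. Juditsky, On minimax wavelet estimators, Applied and Computational Harmonic Analysis 3 (1996) 215–228.

[8] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer-Verlag, Berlin, 1993.

[9] D.L. Donoho, De-noising by soft-thresholding, IEEE Transactions on Information Theory 41 (1995) 613–627.

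[10] D.L. Donoho, Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition, Applied and Computational Harmonic Analysis 2 (1995) 101–126.

[11] A. Dudek, Z. Szkutnik, Minimax unfolding spheres size distribution from linear sections, Statistica Sinica 18 (2008) 1063–1080.

[12] A. Goldenshluger, O. Lepski, On adaptive minimax density estimation on $\mathbb R^d$, Probability Theory and Related Fields 159 (2014) 479–543.

[13] I.M. Johnstone, D. Paul, Adaptation in a class of linear inverse problems, arXiv:1310.7149 (2013).

[14] A. Juditsky, S. Lambert-Lacroix, On minimax density estimation on $\mathbb R$, Bernoulli 10 (2004) 187–220.

[15] O.V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory of Probability and its Applications 35 (1990) 454–466.

[16] M. Pensky, Spatially inhomogeneous linear inverse problems with possible singularities, Annals of Statistics 41 (2013) 2668–2697.

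[17] L.D. Brown, M.G. Low, A constrained risk inequality with applications to nonparametric functional estimation, Annals of Statistics 24 (1996) 2524–2535.

[18] P. Reynaud-Bouret, Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities, Probability Theory and Related Fields 126 (2003) 103–153.

[19] P. Reynaud-Bouret, V. Rivoirard, Near optimal thresholding estimation of a Poisson intensity on the real line, Electronic Journal of Statistics 4 (2010) 172–238.

[20] W. Su, E.J. Candès, SLOPE is adaptive to unknown sparsity and asymptotically minimax, Annals of Statistics 44 (2016) 1038–1068.

[21] Z. Szkutnik, Unfolding spheres size distribution from linear sections with B-splines and EMDS algorithm, Opuscula Mathematica 27 (2007) 151–165.

[22] Z. Szkutnik, A note on minimax rates of convergence in the Spektor–Lord–Willis problem, Opuscula Mathematica 30 (2010) 203–207.
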